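# Noise limits of convex subspace matching on random point clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two known matches suffice for the doubly stochastic relaxation to match a generic 3D shape to its noiseless affine image. We determine how much Gaussian image noise $\sigma=N^{-\alpha}$ this relaxation tolerates on $N$ random points. For points uniform on a sphere and $\alpha>1$, every near-optimal solution gives all the matches if $\alpha>9/4$, and most of them if $\alpha>3/2$. Both exponents are sharp for near-optimal solutions, whereas a known camera needs only $\alpha>1$ and $\alpha>1/2$. Moreover, every optimal solution has camera error $\sigma N^{1+o(1)}$. For Gaussian clouds the sharp exponents are $2$ and $1$, and no fixed number of extra known matches improves them. These statements hold with high probability, and we extend them to higher fixed dimensions.

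## 1. Introduction

Marques, Stošić and Costeira [9] discovered that matching a shape in $\mathbb R^r$ to its affine image in $\mathbb R^k$ becomes a convex problem once $r-k+1$ correspondences are known. We call these correspondences *anchors*. For generic noiseless data, the true permutation is the only doubly stochastic matrix that fits. For noisy data they minimize the residual by linear programming, and assess the result experimentally.

We ask how far this uniqueness result extends to noise. Averaging image points lets a doubly stochastic matrix erase the noise at the price of shrinking the image slightly. We show that the shrinkage leaves room for wrong matches at noise levels polynomially smaller than the distances between points. On a sphere or a ball there is a second loss: with the minimal number of anchors, optimality forces a camera error polynomially larger than the noise. We find the exact exponents of both effects.

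### 1.1. Related Work

Recovering a vector from its permuted linear measurements is now called unlabeled sensing [12]. Its statistical limits are well studied. For Gaussian points in fixed dimension $k$ and a known transformation, the noise thresholds are $N^{-2/k}$ for all matches and $N^{-1/k}$ for most matches [7, 14]. Sharp thresholds for an unknown map with $k=1$ appear in [8]. The exact matching threshold for an unknown affine camera is obtained in [2, Theorem A4] by a search over all permutations. These results do not concern the relaxation.

Doubly stochastic relaxations under noise have been analyzed for graph matching [1]. For Gaussian weighted graphs, the noise level at which the minimizer leaves the true permutation was located in [13, 10]. Those arguments use the spectra of the two graphs and have no anchors or camera.

To our knowledge, no noise threshold was known for the program of [9]. From [9] we take the observation that the anchors preserve one image direction. We also use classical ideas: hinge functions as tests of majorization [6], the convex order theorem [3, 11], and summing local approximation errors of a convex function against its total curvature, in the spirit of [4].

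## 2. Problem formulation

Fix $r\ge k$. Regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^r$, and let the true camera $A$ be the projection onto them. The shape consists of $N$ independent random points $s_i$ and $m$ fixed anchors $a_j$. Their images are

$$w_i=x_i+\sigma e_i,\quad x_i=As_i,\qquad w'_j=Aa_j+\sigma e'_j,$$

with independent standard Gaussian noise vectors. The matrices $W,X,E,W'$ have rows $w_i,x_i,e_i,w'_j$. Neither the camera nor the order of the $w_i$ is known. For the analysis we take the true permutation to be the identity.

Let $S^\perp$ be the orthogonal projector of $\mathbb R^{m+N}$ that removes affine functions of the shape points.

**Problem 1** *Minimize, over $N\times N$ doubly stochastic matrices $P$,*

$$f(P)=\left\|S^\perp\begin{bmatrix}W'\\ PW\end{bmatrix}\right\|_p .$$

The norm is entrywise and $1\le p\le\infty$ is arbitrary. This is the program of [9], with the projector in place of a basis of the orthogonal complement. For $p=2$ it agrees with using any orthonormal basis.

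Write $f^*$ for the minimum. Call $P$ *near-optimal* if $f(P)\le f^*+\sigma$, a tolerance equal to the noise in one coordinate of one point.

Each $P$ defines an affine camera $A_P$, the least squares fit of the displayed matrix to the shape. Write its error as $F(s)=A_P(s)-As=Bs+F(0)$. The *camera error* is $\|B\|+|F(0)|$.

We say that $P$ *errs in row $i$* if $P_{il}\ge1-o(1)$ for some $l\ne i$. "With high probability" means with probability tending to one as $N\to\infty$.

## 3. Sharp noise thresholds for the relaxation

### 3.1. Assumptions and the 3D-2D result

Let $L$ be the linear span of the anchors. We assume general position: $\dim L=\min(m,r)$ and $L+\mathbb R^k=\mathbb R^r$. There are three settings.

- **(G)** The $s_i$ are standard Gaussian and $m\ge r-k+1$. Put $\beta=0$.
- **(S)** The $s_i$ are the first $r$ coordinates of uniform points $z_i$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Here $r\le d+1$, $2\le k\le d$ and $m=r-k+1$. Put $\beta=1/d$.
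- **(S+)** The points are as in (S), but $m\ge r$. Put $\beta=0$.

The choice $d=r-1$ gives the unit sphere of $\mathbb R^r$, and $d=r+1$ gives the uniform law on its unit ball. Define

$$\alpha_{\rm all}=1+\beta+\frac{2-\beta}{k},\qquad \alpha_{\rm most}=2\beta+\frac{2(1-\beta)}{k}.$$

**Proposition 1** *Take uniform points on the unit sphere of $\mathbb R^3$, a planar image, two anchors, and $\sigma=N^{-\alpha}$ with $\alpha>1$. With high probability:*

1. *Every near-optimal solution has camera error $\sigma N^{1+o(1)}$.*
2. *If $\alpha>9/4$, the row maxima of every near-optimal solution give all the matches. If $\alpha<9/4$, some near-optimal solution errs in two rows.*
3. *If $\alpha>3/2$, the row maxima of every near-optimal solution give all but $o(N)$ matches. If $\alpha<3/2$, some near-optimal solution errs in all but $o(N)$ rows.*

This is a special case of Theorem 1 in the appendix. That theorem also gives wrong solutions of cost exactly zero when $m=r-k+1$. They exist with probability bounded away from zero in (G), and with probability at least $N^{-o(1)}$ in (S). No change of norm or basis removes them.

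### 3.2. Where the exponents come from

Here is the intuition for (S). The anchors and the centroid fix the scale of the image along the line $L\cap\mathbb R^k$. Across this line, the scale is controlled by the points near the two poles. These lie at distance about $\rho=N^{-\beta}$ from the axis, which permits a transverse shrinkage $\delta=\sigma/\rho^2$. An optimal solution uses this freedom to absorb noise on the silhouette.

Stretch the axis by $1/\rho$, so that there are about $n=N\rho$ points per unit volume. Shrinkage by $\delta$ can pay for moving every point a distance $\sqrt\delta$, or for moving one pair a distance $n\delta$. Typical neighbors are at distance $n^{-1/k}$, and the closest pair is at distance $(Nn)^{-1/k}$. Comparing these lengths gives $\alpha_{\rm most}$ and $\alpha_{\rm all}$.

## 4. Examples and a remedy

Table 1 evaluates Theorem 1 for 3D-2D matching.

| Points | Anchors | All matches | Most matches | Camera error |
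|---|---|---|---|---|
| Sphere | 2 | $N^{-9/4}$ | $N^{-3/2}$ | $\sigma N$ |
| Ball | 2 | $N^{-17/8}$ | $N^{-5/4}$ | $\sigma N^{1/2}$ |
| Sphere or ball | $\ge3$ | $N^{-2}$ | $N^{-1}$ | at most $\sigma$ |
| Gaussian | $\ge2$ | $N^{-2}$ | $N^{-1}$ | at most $\sigma$ |

Table 1. Noise thresholds and camera errors of near-optimal solutions, for $\alpha>2\beta$ and up to factors $N^{o(1)}$.

When $\beta=0$, the camera is more reliable than the matrix that produced it.

**Corollary 1** *In (G) or (S+), take any near-optimal $P$ and match each $s_i$ to the image point nearest to $A_P(s_i)$. With high probability this gives all matches if $\alpha>2/k$, and all but $o(N)$ if $\alpha>1/k$.*

For Gaussian clouds these exponents are optimal even with a known camera [14].

## 5. Conclusions and future work

In the models studied, a guarantee covering all near-optimal matrices must stop polynomially short of the noise tolerated with a known camera. On spheres and balls with the minimal number of anchors, every optimal solution also amplifies the noise in the camera.

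The results are asymptotic, and we report no experiments. Our wrong matrices are near-optimal with high probability, but we prove them exactly optimal only with the smaller probabilities stated above. It remains open which optimal matrix a particular solver returns. We also leave open the range $\alpha\le2\beta$ and, for spherical points, anchor counts strictly between $r-k+1$ and $r$.

## 6. Appendix

**Theorem 1** *Fix one of the settings (G), (S), (S+), and let $\sigma=N^{-\alpha}$ with fixed $\alpha>2\beta$. Statements (a)–(c) hold with high probability.*

*(a) Every near-optimal $P$ has camera error at most $\sigma N^{2\beta+o(1)}$. In (S), its camera error is also at least $\sigma N^{2\beta-o(1)}$.*

*(b) If $\alpha>\alpha_{\rm all}$, every near-optimal $P$ has $\min_iP_{ii}\ge1-o(1)$. If $\alpha>\alpha_{\rm most}$, every such $P$ has $\operatorname{tr}P\ge N-o(N)$.*

*(c) If $\alpha<\alpha_{\rm all}$, some doubly stochastic $P$ with $f(P)\le f^*+\sigma N^{-c}$ errs in two rows. If $\alpha<\alpha_{\rm most}$, some such $P$ errs in $N-o(N)$ rows.*

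*(d) If $m=r-k+1$ and $N$ is large, the matrices in (c) can be chosen with $f(P)=0$, with probability at least $c$ in (G) and at least $\exp(-C\sqrt{\log N})$ in (S).*

### 6.1. Notation and tools

Positive constants $c,C$ may depend on the fixed parameters and the anchors. We write $p\lesssim q$ for $p\le(\log N)^Cq$, and $\tilde O(q)$ for a quantity of magnitude $\lesssim q$. The symbol $\asymp$ hides constants only. Bars denote averages over the $N$ random points. *Concentration* means Bernstein's or Hoeffding's inequality with a union bound over polynomially many events.

In (S), put

$$M=\lfloor N^{1/d}/\log^2N\rfloor,\qquad \rho=\pi/M,\qquad \tau=\sigma(\log N)^{1/4}.$$

Let $u$ be a unit vector spanning $L\cap\mathbb R^k$, and let $V=u^\perp\cap\mathbb R^k$. Let $\Lambda$ multiply $u$ by $1/\rho$ and fix $V$. In the other settings put $\rho=1$, $\tau=\sigma\log^2N$ and $\Lambda=I$. In all cases,

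$$n=N\rho=N^{1-\beta+o(1)},\qquad \delta=\sigma/\rho^2=N^{2\beta-\alpha+o(1)}.$$

Thus $\delta$ is polynomially small. With high probability,

$$\max_i(|s_i|+|e_i|)\le C\sqrt{\log N},\qquad |\bar s|+|\bar e|\le N^{-1/2}\log N\le\rho/\log N,$$

and $\sigma|e'_j|\le\tau$. In (S) we have $N\rho^d\asymp\log^{2d}N$, so with high probability every cap of angular radius $\rho$ contains some $z_i$. We work on these events and on those introduced below.

**Convex order theorem [3, 11].** *Let $p_i,q_l\ge0$. Suppose that $\sum_ip_i\varphi(y_i)\le\sum_lq_l\varphi(w_l)$ for all convex $\varphi:\mathbb R^k\to\mathbb R$. Then some nonnegative matrix $U$ has row sums $p_i$, column sums $q_l$, and $\sum_lU_{il}w_l=p_iy_i$.*

By mollification, it suffices to test smooth convex functions.

A *field* is a list $v=(v_i)$ of $N$ vectors in $\mathbb R^k$ with sum zero.

**Lemma 1** *Let weights $H_i\ge0$ have total $\nu$, and let the $w_i$ have weighted mean $\mu$ and invertible weighted covariance $\Sigma$. Suppose a field satisfies $|v_i^T\Sigma^{-1}(w_l-\mu)|\le H_i/2$ whenever $H_l>0$. Then*

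$$U_{il}=\frac{H_l}{\nu}\left(H_i+v_i^T\Sigma^{-1}(w_l-\mu)\right)$$

*has row and column sums $H_i$, satisfies $U_{il}\ge H_iH_l/(2\nu)$, and has $(UW)_i=H_i\mu+v_i$.*

*Proof.* Sum the formula, using $\sum_iv_i=0$, $\sum_lH_l(w_l-\mu)=0$ and the definition of $\Sigma$. ∎

Let $J$ have all entries $1/N$. Take $H_i=1$ and any field with $\max|v_i|\le c/\max|w_l-\bar w|$. The lemma gives a doubly stochastic $J_v\ge J/2$ with $J_vW=JW+v$. Matrix inequalities written with $\ge$ are entrywise.

### 6.2. A matrix that erases the noise

In (S), put $u_i=u\cdot x_i$ and take knots $t_b=-\cos(b\rho)$ for $0\le b\le M$. Let $H_b$ be the piecewise linear function equal to one at $t_b$ and zero at the other knots. Then $\sum_bH_b(t)=1$ and $\sum_bt_bH_b(t)=t$. Write $H_{bi}=H_b(u_i)$ and $N_b=\sum_iH_{bi}$, and define the doubly stochastic matrix

$$Q_{il}=\sum_bH_{bi}H_{bl}/N_b.$$

In the other settings use the single weight $H_{0i}=1$, so that $Q=J$.

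**Lemma 2** *With high probability there are a doubly stochastic $P_0\ge\delta Q$ and an affine map $F_0$, both independent of the anchor noise, such that*

$$(P_0W)_i=x_i+F_0(s_i),\qquad |F_0(a_j)|\le C\tau,\qquad |\Lambda((P_0W)_i-w_i)|\lesssim\delta.$$

*Consequently $f^*\le f(P_0)\le C\tau$.*

*Proof.* First consider the consequence. The stacked matrix in Problem 1 differs from an affine image of the shape only in the anchor rows, by $O(\tau)$. The Gram matrix of the vectors $(1,s_i)$ has smallest eigenvalue at least $cN$. Each anchor column of $I-S^\perp$ therefore has Euclidean norm $O(N^{-1/2})$ and $\ell_1$ norm $O(1)$. This gives $f(P_0)\le C\tau$.

If $\beta=0$, take $P_0=(1-\tau)I+\tau J_v$ with $v_i=-(1-\tau)\sigma(e_i-\bar e)/\tau$. Then $(P_0W)_i=(1-\tau)(x_i+\sigma\bar e)+\tau\bar w$, as required. The rest of the proof treats (S).

*Step 1: fields that $Q$ can absorb.* Put $h_b=\rho(1+\min(b,M-b))$. The support of $H_b$ has length $\asymp\rho h_b$, and $\sqrt{1-t^2}\le Ch_b$ on it. The density of $u_i$ is proportional to $(1-t^2)^{d/2-1}$. By concentration,

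$$N_b\asymp N\rho h_b^{d-1}\ge c\log^4N,\qquad \sum_iH_{bi}H_{b+1,i}\asymp N_b.$$

Under the law weighted by $H_b$, the vector $\Lambda(x-t_bu)/h_b$ is bounded, and its covariance has eigenvalues at least $c$, uniformly in $b$. Indeed, its $u$-coordinate has bounded density, and its $V$-component is conditionally centered and isotropic, with mean square of order one. Concentration gives the same covariance bound for the weighted sample. It also holds for the $w_i$, since $|\Lambda\sigma e_i|/h_b\lesssim\delta$.

For a field $v$, define its *fluxes*

$$D_b(v)=\sum_iG_{bi}v_i,\qquad G_{bi}=H_{0i}+\dots+H_{bi},$$

so that $D_{-1}=D_M=0$. Set

$$\|v\|_*=\max\left\{\max_{H_{bi}>0}\frac{|\Lambda v_i|}{h_b},\ \max_b\frac{|\Lambda D_b(v)|}{N_bh_b}\right\}.$$

We claim that for some constant $c_0>0$,

$$\|v\|_*\le c_0\ \Longrightarrow\ Q_vW=QW+v\ \text{ for some doubly stochastic }Q_v\ge Q/2.\tag{1}$$

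Let $g_{bi}$ be $H_{bi}H_{b+1,i}$ normalized to sum to one over $i$. Put

$$v_{bi}=H_{bi}v_i-g_{bi}D_b(v)+g_{b-1,i}D_{b-1}(v),$$

omitting the terms with $D_{-1}$ and $D_M$. Then $\sum_iv_{bi}=0$, $\sum_bv_{bi}=v_i$, and $|\Lambda v_{bi}|\le C\|v\|_*h_bH_{bi}$. Apply Lemma 1 for each $b$ and add the matrices. This proves (1).

*Step 2: the action of $Q$.* Define

$$\Phi_b=\sum_{l:\,t_b\le u_l<t_{b+1}}\frac{(u_l-t_b)(t_{b+1}-u_l)}{t_{b+1}-t_b},\qquad \Phi_{-1}=\Phi_M=0.$$

Since $\sum_lH_{bl}(u_l-t_b)=\Phi_b-\Phi_{b-1}$, we have

$$u\cdot((Q-I)X)_i=\sum_bH_{bi}(\Phi_b-\Phi_{b-1})/N_b.$$

Let $q_i$ be the right side with each $\Phi_b$ replaced by $\mathbb E\Phi_b$. Then $\sum_iq_i=0$.

We also have $q_i=O(\rho^2)$, because the mean of $u\cdot x$ under the law weighted by $H_b$ is $t_b+O(\rho^2)$. For $b$ within two of an endpoint, this follows from the length of the support. For other $b$, the Lebesgue mean of the hat is $(t_{b-1}+t_b+t_{b+1})/3=t_b+O(\rho^2)$. The density varies by a factor $1+O(\rho/h_b)$ on a support of length $O(\rho h_b)$, which adds $O(\rho^2)$.

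Let $Y$ be the orthogonal projector onto $V$, and put $v^{(1)}_i=((Q-I)X)_i-q_iu$. Uniformly in $b$, and in $i$ with $H_{bi}>0$,

$$|\Lambda(v^{(1)}_i+Yz_i)|=o(h_b),\qquad |\Lambda D_b(v^{(1)})|=o(N_bh_b).\tag{2}$$

For the $u$-component, concentration gives $\xi_b:=\Phi_b-\mathbb E\Phi_b=o(N_b\rho h_b)$, hence the first bound. The flux is $\sum_j\gamma_j(\xi_j-\xi_{j-1})$, where $\gamma_j\in[0,1]$ is the $H_j$-weighted mean of $G_b$. As $\gamma_j=1$ for $j<b$ and $\gamma_j=0$ for $j>b+1$, the sum telescopes to $o(N_b\rho h_b)$.

For the $V$-component, condition on all the $u_l$. The $Yz_l$ are then independent and centered, so their $H_b$-weighted mean is $o(h_b)$. The flux is $\sum_l(QG_b-G_b)_lYz_l$. Its coefficients are bounded by one and vanish unless $u_l\in[t_{b-1},t_{b+2}]$. Concentration completes (2).

*Step 3: approximate symmetries.* Let $R$ be the orthogonal projector onto $\mathbb R^r\cap L^\perp$. Then $Ru=0$, and $YRY$ is positive definite on $V$ because $V\cap L=\{0\}$. For $Z=Y((1+\eta)I-R)$,

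$$ZZ^T=(1+\eta)^2Y-(1+2\eta)YRY.$$

Fix $\eta>0$ so small that $Z$ is a contraction. By the singular value decomposition, its restriction to $u^\perp\subset\mathbb R^{d+1}$ is a convex combination of finitely many orthogonal maps $O$ of $u^\perp$.

Fix a small constant $\kappa>0$. Cut each band $t_b\le u\cdot z<t_{b+1}$ into $\lceil1/\kappa\rceil$ sub-bands of equal angular width. Write $z_i=u_iu+\sqrt{1-u_i^2}\,\omega_i$. Within each sub-band the $\omega_i$ are independent and uniform on $\mathbb S^{d-1}$, and there are at least $c(\kappa)\log^4N$ of them.

For each $O$, some permutation $\pi_O$ preserves every sub-band and satisfies $|\omega_{\pi_O(i)}-O\omega_i|\le\kappa$. To see this, partition $\mathbb S^{d-1}$ into finitely many cells of positive measure and diameter at most $\kappa/2$. In every sub-band, both $(\omega_i)$ and $(O\omega_i)$ have cell frequencies within $o(1)$ of the cell measures. The sphere is connected, so a nonempty proper union of cells gains a fixed positive measure when all touching cells are added. Hall's marriage condition follows.

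Let $K$ be the corresponding convex combination of permutation matrices, and put $v^{(2)}=(K-I)X$. With $C$ independent of $\kappa$, and for $H_{bi}>0$,

$$|\Lambda(v^{(2)}_i-\eta Yz_i+YRz_i)|\le C\kappa h_b,\qquad |\Lambda D_b(v^{(2)})|\le C\kappa N_bh_b.\tag{3}$$

The first bound follows from $Z-Y=\eta Y-YR$. For the second, $v^{(2)}$ sums to zero on each sub-band. The weight $G_b$ varies by $O(\kappa)$ on each sub-band of $[t_b,t_{b+1}]$ and is constant on the others.

*Step 4: the desired shrinkage.* Let $\tilde R$ be the orthogonal projector onto the complement of $\operatorname{span}(a_j-\bar s)$ in $\mathbb R^r$. Then $\|\tilde R-R\|=O(|\bar s|)=o(\rho)$. Put $v^{(3)}_i=-Y\tilde R(s_i-\bar s)$. We have

$$|\Lambda(v^{(3)}_i+YRz_i)|=o(\rho),\qquad |\Lambda D_b(v^{(3)})|=o(N_bh_b).\tag{4}$$

Only the flux needs proof. For $b\le M/2$, it involves $O(Nh_b^d)$ points, while $N_bh_b\asymp N\rho h_b^d$. The $o(\rho)$ errors are therefore negligible. Given the $u_i$, the terms $YRz_i$ are independent, centered and $O(h_b)$. Their weighted sum is $O(h_b\sqrt{Nh_b^d}\log N)$. Its ratio to $N_bh_b$ is at most $C\log N/\sqrt{N\rho^d}=o(1)$. For $b>M/2$, use $1-G_b$ and the zero sum of the field.

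The noise satisfies

$$\|e-\bar e\|_*\le C\rho^{-2}\sqrt{\log\log N}.\tag{5}$$

For the fluxes, summing absolute values over the same $O(Nh_b^d)$ points gives the bound $C\rho^{-2}$. The pointwise ratio is at most $|e_i-\bar e|/(\rho h_b)$. It is $O(\rho^{-2})$ when $h_b\ge\rho\log N$. The remaining bands hold only polylogarithmically many points, whose largest noise is $O(\sqrt{\log\log N})$.

*Step 5: assembly.* Put $\lambda=\tau/\rho^2$, let $C_1$ be a large constant, and set

$$\mathcal L=\lambda\eta(Q-I)+\lambda(K-I)+C_1\tau(J-I).$$

Define fields $v',v''$ by

$$\eta v'=v^{(3)}-v^{(2)}-\eta v^{(1)}-\frac\sigma\lambda(e-\bar e),\qquad C_1\tau v''_i=-\lambda\eta q_iu-\sigma(\mathcal LE)_i.$$

The main terms in (2)–(4) cancel. Together with (5), this gives $\eta\|v'\|_*\le C\kappa+o(1)$. Choose $\kappa$ so that (1) applies. Next, $\lambda q_i=O(\tau)$ and $\sigma(\mathcal LE)_i=o(\tau)$, so $J_{v''}$ exists for large $C_1$. Since $\lambda\to0$, the matrix

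$$P_0=I+\lambda\eta(Q_{v'}-I)+\lambda(K-I)+C_1\tau(J_{v''}-I)$$

is doubly stochastic, and $P_0\ge\lambda\eta Q/2\ge\delta Q$. Substitution gives $(P_0W)_i=x_i+F_0(s_i)$, where

$$F_0(s)=-\lambda Y\tilde R(s-\bar s)+C_1\tau(\bar x-As)+\sigma\bar e.$$

The first term lies in $V$ and vanishes at the anchors. The other terms are $O(\tau)$. ∎

### 6.3. The camera: proof of (a)

Let $P$ be near-optimal. All estimates below are uniform in $P$. By Lemma 2, every entry of its residual is $O(\tau)$. Hence

$$(PW)_i=x_i+F(s_i)+O(\tau),\qquad |F(a_j)|+|F(\bar s)|\le C\tau,\tag{6}$$

where the bound at $\bar s$ follows by averaging over $i$. In particular, $(PX)_i-x_i=F(s_i)+\tilde O(\sigma)$.

Let $\mathcal I$ be an upper level set, either $\{i:\theta\cdot x_i>t\}$ or $\{i:\theta\cdot x_i\ge t\}$, with $|\theta|\le2$. The row and column sums of $P$ give

$$\sum_{\substack{i,l:\ \text{exactly one}\\ \text{lies in }\mathcal I}}P_{il}|\theta\cdot x_l-t|=-\sum_{i\in\mathcal I}\theta\cdot((PX)_i-x_i)=-\sum_{i\in\mathcal I}\theta\cdot F(s_i)+\tilde O(\sigma|\mathcal I|).\tag{7}$$

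Note that the left side is nonnegative.

**Lemma 3** *$\|B\|+|F(0)|\lesssim\delta$.*

*Proof.* By (6), $B(a_j-\bar s)=O(\tau)$ and $F(s)=B(s-\bar s)+O(\tau)$. This settles the case $m\ge r$. Otherwise $B$ has norm $O(\tau)$ on a subspace of dimension $r-k+1$. Its $k$-th singular value is then $O(\tau)$, so $|B^T\theta_0|\le C\tau$ for some unit $\theta_0$. Choose unit vectors $\theta_1,g$ with $B^T\theta_1=\|B\|g$.

Call $\theta_0\cdot x_l$ the height of point $l$. Put $\zeta=\rho^2/(\log N)^C$ with $C$ large. We claim that, simultaneously for all unit $\theta_0,g$, some point $i$ has these properties:

1. Only polylogarithmically many points are higher, and in (S), $|z_i-\theta_0|\le2\rho$.
2. Its height differs from every other height by at least $\zeta/2$.
3. $|g\cdot(s_i-\bar s)|\ge\rho/\log N$.

First fix $\theta_0$ and $g$. In (S), take the cap of radius $\rho$ about $\theta_0$. In (G), take the upper half-space of probability $\log^4N/N$. The number $\nu$ of points in this region satisfies $c\log^4N\le\nu\lesssim1$.

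Conditional on lying in the region, a point has height density $\lesssim\rho^{-2}$. It lies in the slab $|g\cdot s|\le\rho(\log N)^{-2/3}$ with probability $o(1)$. In (S) this holds because the slab has width $o(\rho)$ around a great subsphere. In (G), the conditional density of $g\cdot s$ is $O(\sqrt{\log N})$.

Expose the $\nu$ points in turn. Mark a point if its height is within $\zeta$ of an earlier height or of the boundary of the region. Each is marked with conditional probability $o(1)$. Except with probability $e^{-c\nu}$, at most $\nu/10$ points are marked and at most $\nu/10$ lie in the slab. Unmarked heights are more than $\zeta$ apart, so each marked height is within $\zeta$ of at most two of them. Some point outside the slab is therefore $\zeta$-isolated. A union bound over an $N^{-3}$-net of pairs $(\theta_0,g)$ proves the claim.

Put $\omega=\zeta/(\rho\log N)$. Tilting $\theta_0$ to $\theta_0\pm\omega\theta_1$ does not change which points are above $i$. In (G) this follows from $|x_l-x_i|\le C\sqrt{\log N}$. In (S) it follows from

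$$|x_l-x_i|\le C\left(\rho+|\theta_0\cdot(x_l-x_i)|^{1/2}\right),$$

a consequence of $|z-\theta_0|^2=2(1-\theta_0\cdot z)$.

Let $\mathcal I$ be the set of points above $i$, with or without $i$ itself. Applying (7) to both tilts gives

$$\omega\|B\|\,\Big|\sum_{l\in\mathcal I}g\cdot(s_l-\bar s)\Big|\lesssim\sigma.$$

Subtract the sums for the two choices of $\mathcal I$ and use property 3. We obtain $\rho^2\|B\|\lesssim\sigma$. ∎

For the rest of this subsection assume (S). From (6) and $|\bar s|\le\rho$, for all $\theta\in\mathbb R^k$ and unit $y\in L$,

$$|\theta^TBy|+|\theta\cdot F(0)|\le C(\tau|\theta|+\rho|B^T\theta|).\tag{8}$$

**Lemma 4** *If $\rho\le\rho'=o(1)$ and $\|B\|\lesssim\sigma/\rho'^2$, then $|B^Tu|\lesssim\sigma/\rho'$.*

*Proof.* For unit $\theta\in\mathbb R^k$, the highest point in direction $\theta$ satisfies $|s_i-\theta|\le\rho$ and $\theta\cdot(PX)_i\le\theta\cdot x_i$. With (8), this gives

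$$\theta^TB\theta\le C\rho|B^T\theta|+\tilde O(\sigma).\tag{9}$$

By scaling, (9) holds for $1\le|\theta|\le2$.

Put $\gamma=|B^Tu|$. By (8), the projection of $B^Tu$ onto $L$ has norm $O(\tau+\rho\gamma)$. Since $L+V=\mathbb R^r$, either $\gamma\le C\tau$ and we are done, or $u^TBy\ge c\gamma$ for a unit $y\in V$. In the latter case insert $\theta=u+ty$ into (9), with $0<t\le1$. Bound $u^TBu$ and $y^TBu$ by (8) to get

$$(ct-C\rho)\gamma\le C(\rho t+t^2)\|B\|+\tilde O(\sigma).$$

Take $t$ to be a large constant multiple of $\rho'$. ∎

It remains to prove the lower bound in (a). Fix a small $\varepsilon>0$. Choose $\lfloor N^\varepsilon/3\rfloor$ unit directions in $\mathbb R^k$ within $\rho N^\varepsilon$ of $u$, at mutual angles at least $3\rho$. Their highest points are distinct.

In each direction, the two largest heights differ by more than $\sigma\log N$ with probability $1-o(1)$. This follows from the cap count and density bound in Lemma 3, since $\delta$ is polynomially small. By Markov's inequality, with high probability at least half the directions have such a gap. In those directions the highest point remains highest after noise is added.

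The noise is independent of the shape. Among these polynomially many directions, some $\theta$ with highest point $i$ therefore has $\theta\cdot e_i\le-c\sqrt{\log N}$. Since $\theta\cdot(PW)_i\le\theta\cdot w_i$, (6) gives

$$\theta\cdot F(s_i)\le-c\sigma\sqrt{\log N}+C\tau.\tag{10}$$

Suppose $\|B\|\le\sigma/\rho'^2$ with $\rho'=\rho N^{2\varepsilon}$. Lemma 4 gives $|B^T\theta|\lesssim\sigma/\rho'$. As $|s_i-u|\le2\rho N^\varepsilon$, (8) yields

$$|\theta\cdot F(s_i)|\le C\tau+C\rho N^\varepsilon|B^T\theta|\le C\tau+o(\sigma).$$

This contradicts (10), because $\tau=\sigma(\log N)^{1/4}$. Hence $\|B\|>\delta N^{-4\varepsilon}$ for every small fixed $\varepsilon$, which proves (a). ∎

### 6.4. Correct matches: proof of (b)

In (S), use the test directions $u$ and $u+\rho y$, where $y$ runs over an orthonormal basis of $V$. Otherwise use the coordinate directions. In both cases $|\Lambda x|\le(C/\rho)\max_\theta|\theta\cdot x|$.

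For each test direction, the right side of (7) is $\tilde O(N\sigma)$, uniformly in $t$. If $\beta=0$, this is immediate from Lemma 3. In (S), Lemma 3, Lemma 4 with $\rho'=\rho$, and (8) give

$$|B^T\theta|\lesssim\sigma/\rho,\qquad |\theta^TB\theta|+|\theta\cdot F(0)|\lesssim\sigma.$$

Given the heights, the components of the $s_i$ orthogonal to $\theta$ are independent and centered. Thus every level set has $\sum_{i\in\mathcal I}s_i=O(N)\theta+\tilde O(\sqrt N)$. The assertion follows from $\rho\ge N^{-1/2}$.

Use (7) at $t=\theta\cdot x_i$ for both kinds of level set, keeping only row $i$. Separately, integrate (7) over the range of the heights, whose length is $\lesssim1$. The pair $(i,l)$ contributes $P_{il}(\theta\cdot(x_l-x_i))^2/2$ to this integral. The two operations give

$$\max_i\sum_lP_{il}|\Lambda(x_l-x_i)|\lesssim n\delta,\qquad \sum_{i,l}P_{il}|\Lambda(x_l-x_i)|^2\lesssim N\delta.\tag{11}$$

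The density of $x_i$ is Gaussian or proportional to $(1-|x|^2)^{(d-k-1)/2}$. It belongs to $L^q$ for all $1\le q<2$. Young's and Hölder's inequalities give

$$\Pr(|\Lambda(x_1-x_2)|\le g)\le C_\varepsilon(\rho g^k)^{1-\varepsilon}\qquad(0<\varepsilon<1).$$

By a union bound, all distances between the $\Lambda x_i$ are at least $(Nn)^{-1/k}N^{-o(1)}$. By Markov's inequality, all but $o(N)$ points have nearest-neighbor distance at least $n^{-1/k}N^{-o(1)}$. Now (11) gives

$$\max_i(1-P_{ii})\le N^{\alpha_{\rm all}-\alpha+o(1)},\qquad 1-\frac{\operatorname{tr}P}N\le N^{\alpha_{\rm most}-\alpha+o(1)}+o(1).\qquad∎$$

Corollary 1 follows from the same distance bounds with $n=N$, since Lemma 3 gives $|A_P(s_i)-w_i|\lesssim\sigma$.

### 6.5. Wrong matches: proof of (c)

Let $P^*$ be a minimizer, fix a small $\varepsilon>0$, and set

$$\hat W=(1-N^{-\varepsilon})P^*W+N^{-\varepsilon}P_0W.$$

Any doubly stochastic $P$ with $PW=\hat W$ has $f(P)\le f^*+\sigma N^{-\varepsilon/2}$. We will construct a wrong one.

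Apply $\Lambda$ to all image points, and keep the names $w_i,\hat w_i$. By (6), (8) and Lemmas 2–4, $|\hat w_i-w_i|\lesssim\delta$.

Take two fixed concentric closed balls of different radii in the interior of the support of $x_i$. Let $\Omega\subset\Omega'$ be their images under $\Lambda$. Constants may now depend on these balls. By concentration, every axis-parallel cube in $\Omega'$ of side $\ell\ge N^\varepsilon n^{-1/k}$ contains $\asymp n\ell^k$ image points. Let $\mathcal D$ be the $\kappa$-neighborhood of $\Omega$, for a new small constant $\kappa$.

**Lemma 5** *Every smooth convex $\varphi$ satisfies*

$$\Gamma(\varphi):=\sum_l\varphi(w_l)-\sum_i\varphi(\hat w_i)\ge cN^{-\varepsilon}\delta n\int_{\mathcal D}\Delta\varphi.$$

*Proof.* Let $\varphi_i\ge0$ be $\varphi$ minus its tangent plane at $(P_0W)_i$. For each $b$, choose $\psi_b$ among the $\varphi_i$ to minimize $\sum_lH_{bl}\psi_b(w_l)$. Convexity, Jensen's inequality for $P^*$, and $P_0\ge\delta Q$ give

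$$N^\varepsilon\Gamma(\varphi)\ge\sum_{i,l}(P_0)_{il}\varphi_i(w_l)\ge\delta\sum_{b,l}H_{bl}\psi_b(w_l).$$

Cover $\mathcal D$ by balls $\mathcal B$ of radius $\kappa$ whose dilates $10k\mathcal B$ have bounded overlap and lie in $\Omega'$. In the stretched coordinates, the hats are $O(1)$-Lipschitz on $\Omega'$ and the noise is $o(1)$. For small $\kappa$, each $\mathcal B$ thus has an index $b$ with $H_{bl}\ge1/4$ for all $w_l\in10k\mathcal B$.

Let $y$ maximize $\psi_b$ on $2\mathcal B$. By convexity, $\psi_b\ge\psi_b(y)$ on a half-space through $y$. This half-space contains an axis-parallel cube of side $\kappa$ with vertex $y$, and the cube holds at least $cn$ points. Therefore

$$\sum_{w_l\in10k\mathcal B}H_{bl}\psi_b(w_l)\ge cn\max_{2\mathcal B}\psi_b\ge c'n\int_{\mathcal B}\Delta\varphi.$$

The last step integrates $\Delta\psi_b=\Delta\varphi\ge0$ by parts against a cutoff function. Sum over the balls. ∎

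Suppose we have disjoint pairs $\{i,i'\}$ of points in $\Omega$. Let $g$ bound both their lengths and $\max_i|\hat w_i-w_i|$. Choose a scale $N^\varepsilon n^{-1/k}\le\ell\le c\kappa$ with $\gamma=g/\ell\to0$. For each paired $i$, put

$$y_i=\hat w_i-\frac{1-C_2\gamma}{\gamma}(w_{i'}-\hat w_i),$$

where $C_2\ge1$ is fixed below. Then $|y_i-w_i|\le3\ell$.

Consider the $2^k$ axis-parallel cubes of side $\ell$ with vertex $y_i$. The centroids of their image points lie one in each orthant at $y_i$, so $y_i$ is a convex combination of them. This gives a probability vector $(p_{il})_l$ with $\sum_lp_{il}w_l=y_i$. It is supported within $C\ell$ of $w_i$, and its entries are at most $C/(n\ell^k)$.

The column sums of $(p_{il})$ are consequently bounded by a constant independent of $C_2$. Take $C_2$ to be that constant. On paired rows define

$$U_{il}=(1-C_2\gamma)\mathbf 1_{\{l=i'\}}+\gamma p_{il},$$

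and let the other rows be zero. All row and column sums of $U$ are at most one. Moreover,

$$\sum_lU_{il}(w_l-\hat w_i)=0,\qquad \sum_lU_{il}|w_l-\hat w_i|\le Cg.\tag{12}$$

We now bound the cost $T_i(\varphi)=\sum_lU_{il}(\varphi(w_l)-\varphi(\hat w_i))$. By (12), subtracting an affine function from $\varphi$ does not change it.

Apply Poincaré's inequality twice on a ball of radius $C\ell$ about $w_i$, using $\|\nabla^2\varphi\|\le\Delta\varphi$. After subtraction of an affine function, the mean of $|\varphi|$ on the ball is at most $C\ell^{2-k}\int\Delta\varphi$. On the concentric ball of half the radius, a convex function has Lipschitz constant at most $C/\ell$ times this mean [5, §6.3]. Hence

$$T_i(\varphi)\le Cg\ell^{1-k}\int_{|y-w_i|\le C\ell}\Delta\varphi(y)\,dy.\tag{13}$$

Suppose that

$$\sum_iT_i(\varphi)\le\Gamma(\varphi)\quad\text{for all smooth convex }\varphi.\tag{14}$$

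This says exactly that

$$\sum_i\Big(1-\sum_lU_{il}\Big)\varphi(\hat w_i)\le\sum_l\Big(1-\sum_iU_{il}\Big)\varphi(w_l).$$

The convex order theorem and (12) then complete $U$ to a doubly stochastic $P\ge U$ with $PW=\hat W$. This $P$ errs in every paired row. It remains to choose pairs satisfying (14).

*One pair.* Let $\alpha<\alpha_{\rm all}$. Take $g=N^\varepsilon\max\{(Nn)^{-1/k},\delta\}$ and let $\ell$ be a small constant. Partition $\Omega$ into $O(1/(\rho g^k))=o(N^2)$ cells of diameter at most $g$. It contains $\asymp N$ independent points, so the birthday bound gives two in one cell with high probability.

For this pair, (13) gives total cost at most $Cg\int_{\mathcal D}\Delta\varphi$. Since $\delta n(Nn)^{1/k}=N^{\alpha_{\rm all}-\alpha+o(1)}$, a small $\varepsilon$ ensures both $g\to0$ and $g=o(N^{-\varepsilon}\delta n)$. Lemma 5 gives (14).

*Almost all points.* Let $\alpha<\alpha_{\rm most}$. Take $g=N^\varepsilon\max\{n^{-1/k},\delta\}$ and $\ell=N^\varepsilon g$. Partition $\Omega$ into $O(1/(\rho g^k))=o(N)$ cells of diameter at most $g$, and pair points within cells. Only $o(N)$ points of $\Omega$ remain unpaired.

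The balls in (13) overlap at most $Cn\ell^k$ times, so the total cost is at most $Cng\ell\int_{\mathcal D}\Delta\varphi$. We have $\delta n^{2/k}=N^{\alpha_{\rm most}-\alpha+o(1)}$, and $\delta$ is polynomially small. A small $\varepsilon$ therefore ensures both $\ell\to0$ and $g\ell=o(N^{-\varepsilon}\delta)$. Again (14) holds.

The choice of $\varepsilon$ does not depend on $\Omega$. Letting the probability of $\Omega$ tend to one sufficiently slowly completes the proof. ∎

### 6.6. Zero cost: proof of (d)

It suffices to find a doubly stochastic $P_0\ge\delta Q$ with $f(P_0)=0$ and $|\Lambda((P_0W)_i-w_i)|\lesssim\delta$. Section 6.5 then applies with $\hat W=P_0W$. The remaining random events used there do not involve the anchor noise.

*Setting (S).* Take $F_0$ from Lemma 2. Given the other data, the event that $|\sigma e'_j-F_0(a_j)|\le\sigma$ for all $j$ has probability at least

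$$\exp(-C\tau^2/\sigma^2)=\exp(-C\sqrt{\log N}).$$

On this event, choose a linear map $G$ of bounded norm with $\sigma G(a_j-\bar s)=\sigma e'_j-F_0(a_j)$. In Step 5 of Lemma 2, add the field $\sigma G(s_i-\bar s)=o(\tau)$ to $C_1\tau v''_i$. The resulting affine map fits the anchors exactly, so $f(P_0)=0$.

*Setting (G).* For a large constant $K_0$, consider the event that $|e'_j+K_0Aa_j|\le1$ for all $j$. It has fixed positive probability. On it, the affine map

$$\hat A(s)=\bar w+(1-K_0\sigma)A(s-\bar s)+\sigma G(s-\bar s)$$

fits the anchors if $G(a_j-\bar s)=e'_j+K_0Aa_j-K_0\bar x-\bar e$. For large $N$ we can choose such a $G$ with norm bounded independently of $K_0$. Put $v_i=G(s_i-\bar s)-(1-K_0\sigma)(e_i-\bar e)$. Then

$$\hat A(s_i)=(1-K_0\sigma)w_i+K_0\sigma(\bar w+v_i/K_0).$$

We claim that some doubly stochastic $U$ has $(UW)_i=\bar w+2v_i/K_0$. Given the claim, $P_0=(1-K_0\sigma)I+K_0\sigma(J+U)/2$ has the required properties.

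We verify the convex order condition. The two lists of points have the same mean, so we may assume $\varphi\ge0$ and $\varphi(\bar w)=0$. Let $\mu_t$ be the maximum of $\varphi$ on the ball of radius $t$ about $\bar w$. Then $\varphi\ge\mu_t$ on a half-space meeting that ball. This half-space contains one of the $2^k$ regions $\{y:\pm y_j\ge t+1\text{ for all }j\}$.

By concentration, for suitable constants $c_3,C_3$, each region contains at least $Ne^{-C_3t^2}$ image points, for all integers $1\le t\le c_3\sqrt{\log N}$. For these $t$,

$$\mu_t\le N^{-1}e^{C_3t^2}\sum_l\varphi(w_l).$$

Put $t_i=\lceil(1+|s_i|+|e_i|)/C_4\rceil$ with $C_4$ large. With high probability, $\max_it_i\le c_3\sqrt{\log N}$ and, by the law of large numbers, $\sum_ie^{C_3t_i^2}\le CN$. Since $|v_i|\le Ct_i$, convexity gives

$$\sum_i\varphi(\bar w+2v_i/K_0)\le\frac C{K_0}\sum_i\mu_{t_i}\le\frac{C'}{K_0}\sum_l\varphi(w_l).$$

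Here $C,C'$ do not depend on $K_0$. Taking $K_0$ large proves the claim and completes Theorem 1. ∎
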